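\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,framed,fullpage,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\clip}{clip}

\title{Variance-Dependent Error with an Optimal Additive Term\\ in Adaptive Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst asks for the means of $k$ bounded functions, choosing each after seeing the earlier answers, and all answers must come from the same $n$ samples. Feldman and Steinke (COLT 2018) showed that a query with standard deviation $\sigma$ can be answered with error $O(\tau\sigma+\tau^2)$, where $\tau^2\approx\sqrt{k\log k}/n$. Later variance-dependent guarantees also multiply $\sigma$ by at least $k^{1/4}/\sqrt n$. Recently, Gribelyuk et al.\ achieved error $1/\sqrt n+\sqrt k/n$ up to polylogarithmic factors, with no dependence on $\sigma$.

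We give an efficient algorithm whose error on every query is
$$O\left(\sigma\cdot\frac{\log^2k}{\sqrt n}+\frac{\sqrt{k\log\kappa}}{n}\right),\qquad\text{where }\kappa=\min\{k,\,2+n/\sqrt k\}.$$
We also prove two new lower bounds. The second term is optimal up to a constant factor for all large $k$ and all $n\ge\sqrt k$, and the factor $\log^2k$ in the first term cannot be reduced to $o(\log k)$.

Our bounds determine the sample complexity of adaptive data analysis up to a constant factor once $k\ge\alpha^{-2}\log^7(1/\alpha)$. In that range, $\Theta(\sqrt{k\log(1/\alpha)}/\alpha)$ samples are necessary and sufficient for worst-case error $\alpha$.
\end{abstract}

\section{Introduction}

Classical statistical guarantees assume that the questions are fixed before the data is examined. When a dataset is reused, later questions are shaped by earlier answers. They can then pick up accidental features of the sample, and the classical guarantees no longer apply.

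Dwork, Feldman, Hardt, Pitassi, Reingold, and Roth \cite{DFHPRR15a} and Hardt and Ullman \cite{HU14} modelled this situation as follows. An algorithm holds $n$ independent samples from an unknown distribution $\cP$ on a domain $\X$. An analyst submits \emph{statistical queries} $\psi_1,\dots,\psi_k:\X\to[0,1]$ one at a time. The algorithm replies to $\psi_j$ with an estimate $v_j$ of the mean $\cP[\psi_j]$, and the analyst may use this reply to choose later queries. If the queries are fixed in advance, Bernstein's inequality shows that the empirical means have error
\begin{equation}\label{eq:nonadaptive}
O\left(\sd(\psi_j)\sqrt{\frac{\ln k}{n}}+\frac{\ln k}{n}\right),
\end{equation}
where $\sd(\psi_j)$ is the standard deviation under $\cP$. For adaptive queries, differential privacy gives error $\tilde O(k^{1/4}/\sqrt n)$ \cite{DFHPRR15a,BNSSSU16}.

Unlike \eqref{eq:nonadaptive}, that bound does not improve when a query has low variance. Feldman and Steinke \cite{FS18} addressed this by adding Gaussian noise scaled to the empirical standard deviation. Their main theorem is
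\begin{equation}\label{eq:fs}
\E\left[\max_{j\le k}\frac{|v_j-\cP[\psi_j]|}{\max\{\tau\cdot\sd(\psi_j),\tau^2\}}\right]\le4,\qquad\text{where }\tau^2=\frac{\sqrt{2k\ln(2k)}}{n}.
\end{equation}
Related guarantees hold with high probability for private medians \cite{FS17}, subsampling \cite{Bla23}, and Gaussian noise with a known variance bound \cite{SL23}. In each of them the standard deviation is multiplied by at least $k^{1/4}/\sqrt n$.

Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu, and Zhou \cite{GLLMWYZ26} recently showed that $k^{1/4}/\sqrt n$ is not the right worst-case rate. By reweighting the sample, they obtain error $\alpha$ with probability $1-\beta$ from
\begin{equation}\label{eq:gll}
\left(\frac{\sqrt k}{\alpha}+\frac1{\alpha^2}\right)\cdot\mathrm{polylog}\left(\frac{k}{\alpha\beta}\right)
\end{equation}
samples. This is within polylogarithmic factors of the lower bound $\Omega(\sqrt k/\alpha+1/\alpha^2)$ \cite{HU14,SU15}. The guarantee does not depend on the variance, so it is incomparable with \eqref{eq:fs}.

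Two questions remain. What is the adaptive counterpart of \eqref{eq:nonadaptive}? And which logarithmic factors in \eqref{eq:fs} and \eqref{eq:gll} are necessary?

\subsection{Our Contributions}

We show that the polynomial cost of adaptivity is confined to the additive term, and we find the exact order of that term. The core of our algorithm appears in Figure~\ref{fig:alg}. Throughout the paper,
$$\kappa=\min\{k,\ 2+n/\sqrt k\}.$$

\begin{figure}[ht]
\begin{framed}
\noindent Input: disjoint blocks $S^0,\dots,S^H$ of the sample.

\noindent Subroutines: a bounded-noise algorithm $M_0$ on $S^0$ and, for $1\le\ell\le H$, a sparse vector algorithm $M_\ell$ on $(S^{\ell-1},S^\ell)$ with threshold $2\theta_\ell$ and cutoff $r_\ell$.

\smallskip
\noindent Initialize the weight functions $u_1,\dots,u_H:\X\to\mathbb R$ to $1$. For each query $f:\X\to[-1,1]$:
\begin{enumerate}
\item Set $f_H=f$. For $\ell=H,H-1,\dots,1$:
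\begin{enumerate}
\item Sweep through the steps $\lambda\in G_\ell$. For each, put $g=\lambda f_\ell$ and submit to $M_\ell$ the test
$$q=S^{\ell-1}[u_\ell\, g-g^2/2]-S^\ell[g].$$
\item If $M_\ell$ replies $\top$, replace $u_\ell$ by $\clip_{[1-a_\ell,1+a_\ell]}(u_\ell-g)$ and restart the sweep. If this was the $r_\ell$-th $\top$ from $M_\ell$, abort and answer $0$ from now on.
\item After a complete sweep with no $\top$, set $f_{\ell-1}=u_\ell f_\ell$.
\end{enumerate}
\item Ask $M_0$ for $S^0[f_0]$. Output the multiple of $1/n$ in $[-1,1]$ nearest to its reply.
\end{enumerate}
\end{framed}
\caption{Passing a query down a chain of reweighted blocks. Here $S[f]$ is the mean of $f$ on $S$. The parameters are set in Section~\ref{sec:analysis}.}\label{fig:alg}
\end{figure}

\begin{thm}[Main Theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge1$, $k\ge2$, $\beta\in(0,1/2]$, and $\Lambda=\ln(k/\beta)$. There is an algorithm that, for every $\cP$ and every analyst, answers $k$ adaptive statistical queries from $n$ samples so that, with probability at least $1-\beta$,
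$$\forall j\qquad|v_j-\cP[\psi_j]|\le C\left(\sd(\psi_j)\cdot\frac{\Lambda^2}{\sqrt n}+\frac{\sqrt{k\ln(\kappa/\beta)}+\Lambda^4}{n}\right).$$
\end{thm}

The algorithm evaluates queries only on sample points. Apart from drawing noise, it uses $\tilde O(kn)$ arithmetic operations. In the format of \eqref{eq:fs}, its guarantee reads as follows.

\begin{cor}\label{cor:exp}
With $\beta=k^{-7}$ and $\tau$ as in \eqref{eq:fs}, the algorithm of Theorem~\ref{thm:main} satisfies
$$\E\left[\max_{j\le k}\frac{|v_j-\cP[\psi_j]|}{\max\left\{\frac{\ln^2k}{\sqrt n}\cdot\sd(\psi_j),\ \tau^2\right\}}\right]=O(1).$$
\end{cor}

Thus the factor $(k\ln k)^{1/4}$ on the standard deviation in \eqref{eq:fs} becomes $\ln^2k$, and the additive term keeps its order. (We have not optimized the constant.) The gain over the better of \eqref{eq:fs} and \eqref{eq:gll} can be polynomial. For $k=\sqrt n$ and $\sd(\psi_j)=n^{-1/8}$, both give error $\tilde O(n^{-1/2})$, whereas we obtain $\tilde O(n^{-5/8})$. Corollary~\ref{cor:moments} also replaces the range of the query in the additive term by its moments.

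The logarithm in the additive term might look like the price of a union bound. It is in fact necessary even if each answer need only be accurate with constant probability, and even if the first term may be polynomially larger.

\begin{thm}[The additive term is optimal]\label{thm:lower}
Let $k\ge2$ and $n\ge\sqrt k$. There is a finite domain on which, for every algorithm with $n$ samples, some distribution $\cP$, analyst, and index $j\le k$ satisfy
$$\Pr\left[|v_j-\cP[\psi_j]|>\frac1{2000}\left(\sd(\psi_j)\cdot\frac{k^{1/5}}{\sqrt n}+\frac{\sqrt{k\ln\kappa}}{n}\right)\right]>\frac13.$$
\end{thm}

Our results also improve both known bounds for worst-case error. Let $n^*(k,\alpha)$ be the least $n$ such that, on every finite domain, some algorithm answers all of $k$ adaptive statistical queries to within $\alpha$ with probability at least $2/3$.

\begin{thm}[Sample complexity]\label{thm:sc}
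For all $k\ge2$ and $0<\alpha\le1/144$,
$$\Omega\left(\frac{\sqrt{k\ln(1/\alpha)}}{\alpha}+\frac{\ln^2k}{\alpha^2}\right)\le n^*(k,\alpha)\le O\left(\frac{\sqrt{k\ln(1/\alpha)}}{\alpha}+\frac{\ln^4k}{\alpha^2}\right).$$
In particular, $n^*(k,\alpha)=\Theta(\sqrt{k\ln(1/\alpha)}/\alpha)$ whenever $k\ge\alpha^{-2}\ln^7(1/\alpha)$.
\end{thm}

The second term of the lower bound shows that the factor $\sqrt{\ln k}$ in \eqref{eq:nonadaptive} must grow to at least $\ln k$ under adaptivity, however large $n$ is. We achieve $\ln^2k$, and we leave the exact order of this factor open.

\subsubsection{Reweighting and multiplicative generalization}

Noise of order $\sqrt k/n$ provides differential privacy only with a constant parameter. This keeps empirical means within a constant \emph{factor} of the true means. The insight of \cite{GLLMWYZ26} is that bounded weights on the sample can undo such a bias, and that the weights can be learned from a hierarchy of holdout blocks, each of which triggers fewer corrections than the one below. We use that architecture with three changes.

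First, level $\ell$ rewrites the query before passing it on, so that $S^{\ell-1}[f_{\ell-1}]\approx S^\ell[f_\ell]$. Each level therefore learns a fixed target and can be analysed separately. Second, the tests carry a quadratic penalty and are run at many scales. The tolerated discrepancy then scales with the second moment of the query. Third, we count updates differently. A regret bound reduces the count to the generalization error of one function $\Phi$, the sum of all the updates. We control the clipped part of $\Phi$ by description length and use privacy only for its tails. This allows the bottom block to use a constant fraction of the sample and a constant privacy parameter, so its noise is the only source of a logarithm multiplying $\sqrt k$.

\subsubsection{The lower bounds}

For Theorem~\ref{thm:lower}, the analyst searches for a set of substantial probability that the sample avoids. It runs $T\approx\ln\kappa$ fingerprinting attacks of $k/T$ queries each. After each attack it discards half of the remaining population, preferring points that seem to be in the sample. If the answers have error $\alpha$, each attack lowers the relative density of the sample in the remaining set by $\Omega(\sqrt{k/T}/(n\alpha))$. The density starts at $1$ and stays nonnegative, so $n\alpha=\Omega(\sqrt{kT})$.

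For the bound $\ln^2k/\alpha^2$, one logarithm comes from forcing accuracy on $\Theta(\ln k)$ disjoint parts of the domain at once. The other comes from $\Theta(\ln k)$ rounds of boosting within each part.

\subsection{Related work}

The closest works are \cite{FS18} and \cite{GLLMWYZ26}. A batching step like the one in Section~\ref{sec:accuracy} could also be applied to the algorithm of \cite{GLLMWYZ26} to make its error depend on the variance, but both terms would inherit the polylogarithmic factors in \eqref{eq:gll}. A sample bound of the form $\tilde O(\sqrt k/\alpha+1/\alpha^4)$ appears in work of Cohen and Stemmer on robust sketches \cite{CS26}.

Our upper bound uses the bounded noise of Dagan and Kur \cite{DK22}, who derived from it the sample bound $O(\sqrt{k\ln(1/(\alpha\beta))}/\alpha^2)$. Description length arguments and holdouts protected by the sparse vector technique are from \cite{DFHPRR15b}. The quadratic penalty is in the spirit of Catoni's mean estimator \cite{Cat12}.

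The one-time pad reduction in our first lower bound is from \cite{HU14,SU15}. Each phase of the attack is a variant of the interactive fingerprinting code of \cite{SU15}, analysed with a fingerprinting lemma of the kind found in \cite{DSSUV15,BSU17}. The new element is the repeated halving, which makes the gains of the phases add up. Our second lower bound uses the reweighting rule of boosting \cite{FrS97}. It also uses the standard device of querying all sign patterns on a partition, which Lyu and Talwar \cite{LT25} employ in their lower bounds for small domains.

\section{Notation, Definitions, \& Known Tools}

We write $[n]=\{1,\dots,n\}$ and $z_+=\max\{z,0\}$. The map $\clip_I$ sends a real number to the nearest point of the interval $I$, and it acts on functions pointwise. For $f:\X\to\mathbb R$, we write $\cP[f]$ for its mean under $\cP$, $S[f]$ for its mean on a tuple $S$, and $\|f\|=\sqrt{\cP[f^2]}$. The notations $A\lesssim B$ and $O(B)$ hide absolute constants.

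\begin{lem}[Bernstein's inequality]\label{lem:bern}
Fix $f:\X\to[-2,2]$ and $t>0$, and let $S\sim\cP^m$. With probability at least $1-2e^{-t}$, we have $|S[f]-\cP[f]|\le\sd(f)\sqrt{2t/m}+3t/m$.
\end{lem}

An algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} \cite{DMNS06,DR14} if $\Pr[M(s)\in E]\le e^\eps\Pr[M(s')\in E]+\delta$ for all events $E$ and all datasets $s,s'$ differing in one entry. The same inequality then holds for expectations of $[0,1]$-valued functions of the output. For an interactive algorithm, the condition must hold for its transcript with every analyst. A real function of the dataset has \emph{sensitivity} $\Delta$ if changing one entry changes it by at most $\Delta$. In the next two lemmas, $\eps\in(0,1]$ and $\delta,\xi\in(0,1/2]$.

\begin{lem}[Bounded noise; {\cite[Theorem 1.1]{DK22}}]\label{lem:dk}
There is an $(\eps,\delta)$-differentially private algorithm that answers $k$ adaptive queries of sensitivity $\Delta$ and whose error is always
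$$O\left(\frac\Delta\eps\sqrt{\left(k+\ln^2(1/\delta)\right)\ln(1/\delta)}\right).$$
\end{lem}

The cited theorem gives error $O(\Delta\sqrt{k\ln(1/\delta)}/\eps)$ provided that $\ln(1/\delta)\le k/(\log^2k\cdot\log^4\log k)$. Increasing $k$ by a large constant times $\ln^2(1/\delta)$ ensures this condition.

\begin{lem}[Sparse vector; {\cite[Section 3.6]{DR14}}]\label{lem:sv}
Fix a threshold $z$ and integers $1\le r\le Q$. There is an $(\eps,\delta)$-differentially private algorithm that replies $\top$ or $\bot$ to each of at most $Q$ adaptive queries of sensitivity $\Delta$, and stops after its $r$-th $\top$. With probability at least $1-\xi$, every query answered $\top$ has value at least $z-w$ and every query answered $\bot$ has value at most $z+w$, where $w\lesssim(\Delta/\eps)\sqrt{r\ln(1/\delta)}\,\ln(Q/\xi)$.
\end{lem}

\begin{lem}[Concurrent composition; see \cite{VW21}]\label{lem:comp}
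Suppose two interactive algorithms with independent coins are $(\eps_1,\delta_1)$- and $(\eps_2,\delta_2)$-differentially private. Any interleaved interaction with both is $(\eps_1+\eps_2,\delta_1+e^{\eps_1}\delta_2)$-differentially private.
\end{lem}
\begin{proof}
Change the input of one algorithm at a time, treating the other as part of the analyst.
\end{proof}

\section{Multiplicative Generalization \& Reweighting}

This section contains the two general facts behind our algorithm. The first says that a constant privacy parameter preserves means up to a constant factor. Its proof is a smoothed form of the monitor argument of \cite{BNSSSU16}; see also \cite{FS17}.

\begin{prop}\label{prop:mult}
Let $M$ be $(\eps,\delta)$-differentially private and output functions $g_1,\dots,g_K:\X\to[0,1]$. Run $M$ on $S\sim\cP^m$. Let $\xi\in(0,1/2]$ and $B\ge(4/\eps)\ln((K+1)/\xi)$. With probability at least $1-8m\delta/B-2\xi$, every $j\in[K]$ satisfies
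$$e^{-3\eps}\,\cP[g_j]-B/m\le S[g_j]\le e^{3\eps}\,\cP[g_j]+B/m.$$
\end{prop}
\begin{proof}
For the upper bound, put $Z_j=m(S[g_j]-e^{3\eps}\cP[g_j])$ for $j\in[K]$. For the lower bound, put $Z_j=m(e^{-3\eps}\cP[g_j]-S[g_j])$. In either case let $Z_0=B/2$, and define
$$\pi_j=\frac{e^{\eps Z_j}}{\sum_{l=0}^Ke^{\eps Z_l}},\qquad F(x;S,g)=\sum_{j=1}^K\pi_jg_j(x)\in[0,1],\qquad W=\sum_{j=1}^K\pi_jZ_j.$$
For a fixed list $g$, changing one entry of $S$ changes each $Z_j$ by at most $1$, and hence changes $F$ by a factor of at most $e^{2\eps}$. Let $S'$ be $S$ with $S_i$ replaced by a fresh sample $X$. For $Y\in\{S_i,X\}$,
$$\E F(Y;S,M(S))\le e^\eps\,\E F(Y;S,M(S'))+\delta\le e^{3\eps}\,\E F(Y;S',M(S'))+\delta.$$
Exchanging $S_i$ and $X$ preserves their joint law. So each of $\E F(S_i;S,M(S))$ and $\E F(X;S,M(S))$ is at most $e^{3\eps}$ times the other, plus $\delta$. Summing over $i$ gives $\E W\le m\delta$ in both cases.

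Since $ze^{\eps z}\ge-1/\eps$ for all $z$, we always have $W\ge-Ke^{-\eps B/2}/\eps$. Since the entropy of $\pi$ is at most $\ln(K+1)$, we also have $\sum_{j=0}^K\pi_jZ_j\ge\max_jZ_j-\ln(K+1)/\eps$. Thus $\max_jZ_j\ge B$ implies $W\ge3B/4-B/2=B/4$. It follows that
$$\Pr\left[\max_jZ_j\ge B\right]\le\frac{4m\delta}{B}+\frac{4Ke^{-\eps B/2}}{\eps B}\le\frac{4m\delta}B+\xi.$$
Adding the two cases completes the proof.
\end{proof}

The second fact is the regret bound for projected gradient descent \cite{Zin03}, evaluated at the best comparator. We will apply it separately at each point of $\X$.

\begin{lem}\label{lem:regret}
Let $a>0$ and $g_1,\dots,g_r\in\mathbb R$. Put $w_1=1$ and $w_{t+1}=\clip_{[1-a,1+a]}(w_t-g_t)$. Let
$$\Phi=\sum_{t=1}^rg_t,\qquad\phi=\clip_{[-a,a]}(\Phi),\qquad\Phi^+=(\Phi-a)_+,\qquad\Phi^-=(-\Phi-a)_+.$$
Then $\Phi=\phi+\Phi^+-\Phi^-$ and
$$\sum_{t=1}^r\left(w_tg_t-g_t^2/2\right)\le\phi-\phi^2/2+(1-a)\Phi^+-(1+a)\Phi^-.$$
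\end{lem}
\begin{proof}
The decomposition of $\Phi$ is immediate. Since $w=1-\phi$ lies in $[1-a,1+a]$,
$$(w_{t+1}-w)^2\le(w_t-w)^2-2g_t(w_t-w)+g_t^2.$$
Summing over $t$ gives $\sum_t(w_tg_t-g_t^2/2)\le w\Phi+(1-w)^2/2=(1-\phi)\Phi+\phi^2/2$. Now expand $\Phi$, using $\phi\Phi^+=a\Phi^+$ and $\phi\Phi^-=-a\Phi^-$.
\end{proof}

\section{Analysis of the Algorithm}\label{sec:analysis}

We first analyse Figure~\ref{fig:alg} on $k\ge2$ queries with values in $[-1,1]$. Let
$$L=\ln(nk/\beta)\qquad\text{and}\qquad A=\sqrt{k\ln\big((2+n/\sqrt k)/\beta\big)}+L^4.$$

\begin{thm}\label{thm:core}
With probability at least $1-\beta$, the algorithm of Figure~\ref{fig:alg} answers every query $f$ with error $O(L^2\|f\|/\sqrt n+A/n)$.
\end{thm}

If $n=O(A)$, we simply answer $0$. So assume that $n\ge\sqrt k$ and that $n$ exceeds a large constant times $L^4$. Let $H$ be the least positive integer with $2^{H-1}\ge k/L^3$, and note that $H\lesssim L$. For $0\le\ell\le H$, put
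$$a_\ell=\frac18\left(\frac1{(\ell+1)^2}+\frac1{H+1}\right),\qquad n_\ell=|S^\ell|=\lceil a_\ell n\rceil.$$
Since $\sum_\ell a_\ell<1/3$, the blocks fit in the sample, and $|f_\ell|\le e^{1/3}|f|\le2|f|$ pointwise. We also have $a_\ell\le a_{\ell-1}\le4a_\ell$ and $n_\ell\le n_{\ell-1}$. For $\ell\in[H]$, put
$$r_\ell=2^{H-\ell},\qquad\Gamma_\ell=\begin{cases}L^4&\ell=1,\\L&\ell\ge2,\end{cases}\qquad D_\ell=\Gamma_\ell+\frac{\sqrt{r_\ell L^3}}{a_\ell},\qquad\lambda_\ell=\frac{\Gamma_\ell}{D_\ell},\qquad\theta_\ell=\frac{C_0\Gamma_\ell}{n_\ell}.$$
Here $C_0\ge1$ is a large absolute constant. The implied constants in Section~\ref{sec:stability} do not depend on it. Observe that $\lambda_\ell\le1$ and
\begin{equation}\label{eq:r1}
k\le r_1L^3\le2k+L^3.
\end{equation}
The set of steps is $G_\ell=\{\pm2^{-i}\lambda_\ell:0\le i\le\lceil\log_2n\rceil\}$. Level $\ell$ starts at most $k+r_\ell\le3k$ sweeps, so it makes at most $Q=3k|G_\ell|$ tests. Each test has sensitivity at most $10\lambda_\ell/n_\ell$, and each query to $M_0$ has sensitivity at most $4/n_0$.

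Finally, let $\xi=\beta/(100(H+1))$. We take $M_0$ from Lemma~\ref{lem:dk} and $M_1,\dots,M_H$ from Lemma~\ref{lem:sv}. The privacy parameters of $M_\ell$ are $(a_\ell/100,\delta_\ell)$, where
$$\delta_0=\frac{\beta\sqrt k}{100n}\qquad\text{and}\qquad\delta_\ell=\frac\xi n\quad(\ell\ge1).$$

\subsection{Stability of the algorithm}\label{sec:stability}

By fixing its coins, we may assume that the analyst is deterministic. The \emph{transcript} consists of all replies of $M_1,\dots,M_H$ and all rounded replies of $M_0$. It determines every query, weight function, and test. In particular, it determines the function $\Phi_\ell$, defined as the sum of the functions $g$ over all tests that $M_\ell$ answered with $\top$. We have $|\Phi_\ell|\le2r_\ell\lambda_\ell$. Define $\phi_\ell$ and $\Phi_\ell^\pm$ from $\Phi_\ell$ as in Lemma~\ref{lem:regret}, with $a=a_\ell$.

The transcript depends weakly on each block in two senses: it is differentially private, and it has few possible values. The next lemma collects the consequences. It applies whether or not the algorithm aborts.

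\begin{lem}\label{lem:good}
If $C_0$ is large enough, then with probability at least $1-\beta$ the following hold for all $\ell\in[H]$ and all queries $f$ that the algorithm processes.
\begin{enumerate}
\item[(i)] Tests that $M_\ell$ answers with $\top$ have $q\ge\theta_\ell$, and those it answers with $\bot$ have $q\le3\theta_\ell$.
\item[(ii)] For $h\in\{\Phi_\ell^+,\Phi_\ell^-\}$, each of $S^{\ell-1}[h]$ and $S^\ell[h]$ is at most $1+a_\ell$ times the other, plus $O(r_\ell\Gamma_\ell/n_\ell)$.
\item[(iii)] $S^{\ell-1}[f_\ell^2]\lesssim\|f\|^2+D_\ell/n_\ell$ whenever $f_\ell$ is defined.
\item[(iv)] $S^{\ell-1}[\phi_\ell-\phi_\ell^2/2]-S^\ell[\phi_\ell]\le O(r_\ell\Gamma_\ell/n_\ell)$.
\item[(v)] $|S^H[f]-\cP[f]|\lesssim\|f\|\sqrt{L/n_H}+L/n_H$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Part (i).} By Lemma~\ref{lem:sv}, except with total probability $H\xi$, every $M_\ell$ is accurate to within
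$$O\left(\frac{\lambda_\ell}{n_\ell}\cdot\frac{\sqrt{r_\ell L^3}}{a_\ell}\right)\le O\left(\frac{\Gamma_\ell}{n_\ell}\right)\le\theta_\ell.$$

\emph{Parts (ii) and (iii).} Fix $0\le\ell\le H$ and condition on all blocks except $S^\ell$. Only $M_\ell$ and $M_{\ell+1}$ (if it exists) read $S^\ell$. By Lemma~\ref{lem:comp}, the transcript is $(a_\ell/50,3\delta_\ell)$-differentially private in $S^\ell$.

Consider the list of the functions $\Phi_i^\pm/(2r_i\lambda_i)$ and $f_i^2/4$, over all $i\in[H]$ and all queries. Pad it with zero functions to length $K=(k+2)H$. Apply Proposition~\ref{prop:mult} to this list with
$$B_\ell=\frac{200}{a_\ell}\ln\frac{K+1}\xi+\sqrt k\cdot\ind[\ell=0].$$
The failure probability is at most $0.24\beta+2\xi$ for $\ell=0$ and at most $26\xi$ for each $\ell\ge1$. The total is at most $\beta/2$.

Now let $\ell\in[H]$. We have $B_{\ell-1},B_\ell\lesssim D_\ell$, where we use \eqref{eq:r1} when $\ell=1$. The bound for $f_\ell^2/4$ on $S^{\ell-1}$ gives (iii). For (ii), compare both empirical means with $\cP[h]$. The two multiplicative factors combine to $e^{3(a_{\ell-1}+a_\ell)/50}\le e^{0.3a_\ell}\le1+a_\ell$. The additive terms combine to $O(r_\ell\lambda_\ell D_\ell/n_\ell)=O(r_\ell\Gamma_\ell/n_\ell)$.

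\emph{Part (iv).} Only $M_{\ell-1}$, $M_\ell$, and $M_{\ell+1}$ read $S^{\ell-1}$ or $S^\ell$. Condition on all other blocks and on the coins of all other subroutines. The transcript is then a function of the replies of these (at most) three subroutines. For $i\ge1$, the replies of $M_i$ are specified by the positions of the $\top$'s, for which there are at most $(Q+1)^{r_i}$ choices. The rounded replies of $M_0$ have at most $(2n+2)^k$ possible values, and $k\ln(2n+2)\lesssim r_1L^4$ by \eqref{eq:r1}.

Hence $\phi_\ell$ belongs to a family of $\exp(O(r_\ell\Gamma_\ell))$ functions that does not depend on $(S^{\ell-1},S^\ell)$. For each $\phi$ in the family, apply Lemma~\ref{lem:bern} to $\phi-\phi^2/2$ on $S^{\ell-1}$ and to $\phi$ on $S^\ell$. Note that $|\phi-\phi^2/2|\le2|\phi|$ and $\ln(1/\xi)\lesssim L$. By a union bound, except with probability $2\xi$,
$$S^{\ell-1}[\phi_\ell-\phi_\ell^2/2]-S^\ell[\phi_\ell]\le-\frac{\|\phi_\ell\|^2}2+O\left(\|\phi_\ell\|\sqrt{\frac{r_\ell\Gamma_\ell}{n_\ell}}+\frac{r_\ell\Gamma_\ell}{n_\ell}\right)\le O\left(\frac{r_\ell\Gamma_\ell}{n_\ell}\right).$$

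\emph{Part (v).} Only $M_H$ reads $S^H$, and $r_H=1$. Given the other blocks and the coins of the other subroutines, all queries therefore lie in a fixed family of at most $k(Q+1)$ functions. Lemma~\ref{lem:bern} gives (v) except with probability $\xi$.

The failure probabilities sum to at most $\beta/2+(3H+1)\xi\le\beta$.
\end{proof}

We can now show that no level exhausts its budget of updates.

\begin{prop}\label{prop:noabort}
If $C_0$ is large enough, the algorithm does not abort on the event of Lemma~\ref{lem:good}.
\end{prop}
\begin{proof}
Suppose that $M_\ell$ replies $\top$ to $r_\ell$ tests. By (i), their values sum to at least $r_\ell\theta_\ell$. Apply Lemma~\ref{lem:regret} to the successive values of $u_\ell$ at each point of $S^{\ell-1}$, and write $\Phi_\ell=\phi_\ell+\Phi_\ell^+-\Phi_\ell^-$ on $S^\ell$. This yields
\begin{align*}
r_\ell\theta_\ell\le{}&\left(S^{\ell-1}[\phi_\ell-\phi_\ell^2/2]-S^\ell[\phi_\ell]\right)+\left((1-a_\ell)S^{\ell-1}[\Phi_\ell^+]-S^\ell[\Phi_\ell^+]\right)\\
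&+\left(S^\ell[\Phi_\ell^-]-(1+a_\ell)S^{\ell-1}[\Phi_\ell^-]\right).
\end{align*}
The first term is at most $O(r_\ell\Gamma_\ell/n_\ell)$ by (iv). So are the other two, by (ii) and $(1-a_\ell)(1+a_\ell)\le1$. The left side equals $C_0r_\ell\Gamma_\ell/n_\ell$, which is a contradiction for large $C_0$.
\end{proof}

\subsection{Accuracy guarantees}\label{sec:accuracy}

From now on $C_0$ is fixed.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Work on the event of Lemma~\ref{lem:good}. Fix a query $f$ and a level $\ell$, and let $V=S^{\ell-1}[f_\ell^2]\le4$. By Proposition~\ref{prop:noabort}, level $\ell$ finishes with a sweep in which every reply is $\bot$. Applying (i) to the steps $\pm\lambda$ gives
$$\left|S^{\ell-1}[f_{\ell-1}]-S^\ell[f_\ell]\right|\le\frac{\lambda V}2+\frac{3\theta_\ell}\lambda\qquad\text{for all positive }\lambda\in G_\ell.$$
Let $\lambda^*=\min\{\lambda_\ell,\sqrt{\theta_\ell/V}\}$. Since $\sqrt{\theta_\ell/V}\ge1/(2\sqrt n)\ge\lambda_\ell/n$, some step lies in $[\lambda^*/2,\lambda^*]$. Using that step, then (iii) and $\Gamma_\ell\le D_\ell$, we get
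\begin{equation}\label{eq:link}
\left|S^{\ell-1}[f_{\ell-1}]-S^\ell[f_\ell]\right|\lesssim\sqrt{\theta_\ell V}+\frac{\theta_\ell}{\lambda_\ell}\lesssim\|f\|\sqrt{\frac{\Gamma_\ell}{a_\ell n}}+\frac{D_\ell}{a_\ell n}.
\end{equation}
We have $1/a_\ell\le8\min\{(\ell+1)^2,H+1\}$ and $H\lesssim L$. Together with \eqref{eq:r1}, this gives
\begin{align*}
\sum_{\ell=1}^H\sqrt{\Gamma_\ell/a_\ell}&\lesssim L^2+H\sqrt{LH}\lesssim L^2,\\
\sum_{\ell=1}^HD_\ell/a_\ell&\lesssim L^4+LH^2+\sqrt{r_1L^3}\sum_{\ell\ge1}2^{-\ell/2}(\ell+1)^4\lesssim L^4+\sqrt k.
\end{align*}
Summing \eqref{eq:link} over $\ell$ and adding (v) shows that $|S^0[f_0]-\cP[f]|\lesssim L^2\|f\|/\sqrt n+(\sqrt k+L^4)/n$. Since $a_0\ge1/8$, Lemma~\ref{lem:dk} bounds the error of $M_0$ by $O((\sqrt{k\ln(1/\delta_0)}+L^{3/2})/n)=O(A/n)$. Rounding adds at most $1/n$.
\end{proof}

Two steps remain: replacing $\|f\|$ by $\sd(f)$, and removing $\ln n$ from $L$. For the first, we ask each query twice.

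\begin{prop}\label{prop:center}
There is an algorithm that answers $k$ adaptive queries $f:\X\to[-1,1]$ with values in $[-1,1]$ and, with probability at least $1-\beta$, has error $O(L^2\sd(f)/\sqrt n+A/n)$ on all of them.
\end{prop}
\begin{proof}
We may assume $n\ge L^4$. Use Theorem~\ref{thm:core} with $2k$ queries. Given $f$, ask $f$ and receive $c\in[-1,1]$. Then ask $(f-c)/2$, receive $c'$, and output $\clip_{[-1,1]}(c+2c')$. On the event that all replies are accurate,
$$\|f-c\|\le\sd(f)+|c-\cP[f]|\lesssim\sd(f)+L^2/\sqrt n+A/n.$$
The final error is $O(L^2\|f-c\|/\sqrt n+A/n)$. The claim follows from $L^4\le A$ and $L^2\le\sqrt n$.
\end{proof}

For the second step, we group a very large sample into a bounded number of batches.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All final answers are clipped to $[0,1]$. Let $D=\sqrt{k\Lambda}+\Lambda^4$ and $N=\lceil C_1D^4\rceil$, where $C_1\ge1$ is a large constant. If $n<2N$, then $L\lesssim\Lambda$ and $\ln((2+n/\sqrt k)/\beta)\lesssim\ln(\kappa/\beta)$, so Proposition~\ref{prop:center} suffices. Assume now that $n\ge2N$. Then $\kappa=k$, and our goal is error $O(\Lambda^2\sd(\psi_j)/\sqrt n+D/n)$.

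\emph{Rough estimates.} Reserve $m=\lfloor n/(4k)\rfloor$ fresh pairs of samples for each query. Given a query $\psi$ with standard deviation $\sigma$, let $c$ be its mean on these $2m$ points. Let $\hat\sigma^2$ be the mean of $(\psi(x)-\psi(x'))^2/2$ over the pairs. Put $t=\ln(8k/\beta)$ and $s^2=2\hat\sigma^2+8t/m$. By Lemma~\ref{lem:bern}, except with probability $\beta/2$, every query satisfies
$$|\hat\sigma^2-\sigma^2|\le\sigma^2/2+4t/m\qquad\text{and}\qquad|c-\cP[\psi]|\lesssim\sigma\sqrt{t/m}+t/m.$$
Since $t/m\lesssim D^2/n$, it follows that
\begin{equation}\label{eq:pilot}
\sigma\le s\lesssim\sigma+D/\sqrt n\qquad\text{and}\qquad|c-\cP[\psi]|\lesssim sD/\sqrt n.
\end{equation}

\emph{Batches.} From the remaining data form $N$ batches of size $b=\lfloor n/(2N)\rfloor$. These are $N$ independent samples from $\cP^b$. Run Proposition~\ref{prop:center} on them with failure probability $\beta/2$, regarding the reserved pairs as coins of the analyst. For this run $L\lesssim\Lambda$ and $A\lesssim D$. To answer $\psi$, put
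$$R=4\left(1+\frac{s\sqrt n}D\right),\qquad G(x_1,\dots,x_b)=\frac1R\sum_{i=1}^b(\psi(x_i)-c).$$
Ask $F=\clip_{[-1,1]}(G)$, receive $w$, and answer $c+Rw/b$.

\emph{The bias from clipping.} Fix $\psi,c,s$ satisfying \eqref{eq:pilot}, and take expectations over a fresh batch. We have $|\E G|=b|\cP[\psi]-c|/R\lesssim D^2/N$, so $|\E G|\le1/2$ for large $C_1$. The variable $\bar G=G-\E G$ is a sum of independent centred terms bounded by $1/4$. Its variance is $V=b\sigma^2/R^2\le D^2/(32N)$. Bennett's bound on the moment generating function, at $z=2\ln N$, gives
$$\E e^{\pm z\bar G}\le\exp(16Ve^{z/4})\le\exp\left(D^2/(2\sqrt N)\right)\le2.$$
Hence $\E|G-F|\le\E(|\bar G|-1/2)_+\le\E e^{z(|\bar G|-1/2)}\le4/N$.

Clipping does not increase variance, so $\sd(F)\le\sigma\sqrt b/R$. Using $bN\ge n/4$ and \eqref{eq:pilot}, the error of our answer is at most
$$\frac Rb\,|w-\E G|\lesssim\frac Rb\left(\frac{\Lambda^2\sigma\sqrt b}{R\sqrt N}+\frac DN\right)\lesssim\frac{\Lambda^2\sigma}{\sqrt n}+\frac Dn+\frac s{\sqrt n}\lesssim\frac{\Lambda^2\sigma}{\sqrt n}+\frac Dn,$$
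as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
With $\beta=k^{-7}$ we have $\Lambda\lesssim\ln k$, $D\lesssim\sqrt{k\ln k}$, and $N\lesssim k^3$. Let $Y$ be the maximum in the statement. Theorem~\ref{thm:main} gives $Y=O(1)$ outside an event of probability $k^{-7}$. By the Cauchy--Schwarz inequality, it suffices to prove $\E Y^2\lesssim k^7$.

If $n<2N$, then $Y\le n\lesssim k^3$. Otherwise the error on $\psi$ is always at most $|c-\cP[\psi]|+R/b$. Conditioned on $\psi$, we have $\E(c-\cP[\psi])^2\lesssim k\sigma^2/n$ and $\E s^2\lesssim\sigma^2+D^2/n$. So the conditional mean squared error is $O(N^2(\sigma^2/n+1/n^2))$. Each of the $k$ ratios thus has second moment $O(N^2)$, and $\E Y^2\lesssim kN^2\lesssim k^7$.
\end{proof}

The additive term in Theorem~\ref{thm:main} is proportional to the range of the query. Clipping at estimated quantiles replaces the range by a moment. Let $\sigma_p(\psi)$ be the $L_p(\cP)$ norm of $\psi-\cP[\psi]$.

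\begin{cor}\label{cor:moments}
Let $\eta\in(0,1/2]$, $k'=k(2\lceil\log_2(1/\eta)\rceil+1)$, and $\Lambda=\ln(k'/\beta)$. Suppose that $\gamma=(\sqrt{k'\Lambda}+\Lambda^4)/n$ is below a sufficiently small constant. There is an algorithm that, with probability at least $1-\beta$, satisfies
$$\forall j\in[k]\quad\forall p\in[2,\infty]\qquad|v_j-\cP[\psi_j]|\lesssim\sd(\psi_j)\frac{\Lambda^2}{\sqrt n}+\sigma_p(\psi_j)\,\gamma^{1-1/p}+\eta.$$
\end{cor}

Up to logarithmic factors, the case $p=2$ is the guarantee of \cite{FS17}. The bound is polynomially smaller when a higher moment is comparable to the standard deviation.

\begin{proof}
Run Theorem~\ref{thm:main} with $k'$ queries and assume that all replies are accurate. An indicator with mean $q$ is then answered to within $q/2+\gamma'$, where $\gamma'$ is a constant multiple of $\gamma$. We may assume $\gamma'<1/12$. A reply of at least $2\gamma'$ certifies $q\ge2\gamma'/3$, and a smaller reply certifies $q\le6\gamma'$.

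Given $\psi$ with mean $\mu$, bisect $[0,1]$ using queries $\ind[\psi>z]$. After $\lceil\log_2(1/\eta)\rceil$ steps we have a point $u$ with $\Pr[\psi>u]\le6\gamma'$ and $\Pr[\psi\ge u-\eta]\ge2\gamma'/3$. Markov's inequality then gives $\mu-2\sigma_p\le u\le\mu+O(\sigma_p\gamma^{-1/p})+\eta$. By H\"older's inequality,
$$\E(\psi-u)_+\le\E\big[(|\psi-\mu|+2\sigma_p)\ind[\psi>u]\big]\lesssim\sigma_p\gamma^{1-1/p}.$$
Find a lower endpoint $l$ symmetrically. Since $12\gamma'<1$, we have $l\le u$. Finally, ask for the mean of $\clip_{[l,u]}(\psi)$, rescaled to $[0,1]$; if $l=u$, this mean is already known. Its estimate has error $O(\sd(\psi)\Lambda^2/\sqrt n+(u-l)\gamma)$. Adding the bias from clipping gives the claim.
\end{proof}

\section{Lower Bounds}

\subsection{The additive term}

We use the following form of the fingerprinting lemma.

\begin{lem}\label{lem:fp}
Let $\theta$ be uniform on $[-1,1]$. Given $\theta$, let $z_1,\dots,z_m$ be independent signs with mean $\theta$. For $h:\{\pm1\}^m\to\mathbb R$ and $\gamma>0$, put $e=\clip_{[-1,1]}((h(z)-\theta)/\gamma)$. Then
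$$\E\left[e\sum_{i=1}^m(z_i-\theta)\right]\ge\frac1\gamma\,\E\left[(1-\theta^2)\,\ind[|h(z)-\theta|<\gamma]\right]-1.$$
\end{lem}
\begin{proof}
The function $G(\theta)=\E[e\mid\theta]$ is Lipschitz. For almost every $\theta$,
$$(1-\theta^2)G'(\theta)=\E\Big[e\sum_i(z_i-\theta)\Bigm|\theta\Big]-\frac{1-\theta^2}\gamma\Pr\big[|h(z)-\theta|<\gamma\bigm|\theta\big].$$
Integration by parts gives $\E[(1-\theta^2)G'(\theta)]=\E[2\theta G(\theta)]\ge-1$.
\end{proof}

\begin{prop}\label{prop:halving}
Let $p\in(0,1]$, $T\in[k]$, and $0<\alpha\le2^{-T}p/72$. For every $n$ there is a finite domain on which the following holds. Suppose that an algorithm with $n$ samples satisfies, for every $\cP$, every analyst, and every $j\in[k]$,
$$\Pr\left[\sd(\psi_j)\le\sqrt p\ \text{ and }\ |v_j-\cP[\psi_j]|>\alpha\right]\le1/3.$$
Then $n\alpha\ge\sqrt{kT}/204$.
\end{prop}
\begin{proof}
\emph{Reduction to a blind algorithm.} Let $\nu$ be the uniform distribution on $\Omega=[0,1]^{2k+1}$. Consider a game in which the analyst chooses functions $f_t:\Omega\to\{-1,0,1\}$ with $\nu[f_t^2]\le p$. A \emph{blind} algorithm sees only the values of $f_t$ on $n$ hidden samples from $\nu$. We claim that some blind algorithm gives answers $w_t$ with
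\begin{equation}\label{eq:blind}
\Pr\big[|w_t-\nu[f_t]|\le3\alpha\big]\ge1/2\qquad\text{for every }t.
\end{equation}

Take $\X=[N]\times\mathbb Z_3^k$ for a large $N$, and represent $\mathbb Z_3$ by $\{-1,0,1\}$. Draw independent points $\omega_1,\dots,\omega_N\sim\nu$ and uniform keys $y^1,\dots,y^N\in\mathbb Z_3^k$. Let $\cP$ be uniform on the pairs $(i,y^i)$. Translate $f_t$ into the statistical query
$$\psi_t(i,y)=\frac{1+\big((c_{t,i}-y_t)\bmod3\big)}2,\qquad\text{where }c_{t,i}=(f_t(\omega_i)+y^i_t)\bmod3.$$
Thus $\psi_t(i,y^i)=(1+f_t(\omega_i))/2$. Condition on the sampled indices being distinct, which has probability $1-o(1)$ as $N\to\infty$. For unsampled $i$, the symbols $c_{t,i}$ are fresh uniform symbols. So a blind algorithm can simulate the view of the given algorithm, and $f_1,\dots,f_k$ are independent of the unsampled $\omega_i$.

By Chebyshev's inequality, with probability $1-o(1)$ we have $|2\cP[\psi_t]-1-\nu[f_t]|\le\alpha$ and $\sd(\psi_t)^2\le\frac1{4N}\sum_if_t(\omega_i)^2\le p$. These estimates are uniform over algorithms and analysts. For large $N$, the answers $w_t=2v_t-1$ therefore satisfy \eqref{eq:blind}.

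\emph{The attack.} There are $T$ phases, numbered $i=0,\dots,T-1$, of $K=\lfloor k/T\rfloor$ queries each. Phase $i$ starts with a set $B_i\subseteq\Omega$ of measure $p_i=2^{-i}p$, and $B_0$ consists of the points whose first coordinate is at most $p$. A \emph{fresh} coordinate is one that the analyst has not yet used.

In phase $i$, put $\gamma=6\alpha/p_i\le1/24$ and start from the score function $Y_0=0$. For $t=1,\dots,K$, the analyst does the following.
\begin{enumerate}
\item Let $A_t=\{\omega\in B_i:|Y_{t-1}(\omega)|<2\sqrt K\}$.
\item Draw $\theta_t$ uniformly from $[-1,1]$. Let $z_t(\omega)=1$ if a fresh coordinate of $\omega$ is at most $(1+\theta_t)/2$, and let $z_t(\omega)=-1$ otherwise.
\item Ask $f_t=\ind_{A_t}z_t$ and receive $w_t$. Put
$$e_t=\clip_{[-1,1]}\left(\frac{w_t/\nu(A_t)-\theta_t}\gamma\right),\qquad Y_t=Y_{t-1}+e_t\ind_{A_t}(z_t-\theta_t).$$
\end{enumerate}
A score stops changing once it reaches $2\sqrt K$ in absolute value, so $|Y_K|\le2\sqrt K+2\le4\sqrt K$. Let $B_{i+1}$ consist of those $\omega\in B_i$ for which a fresh coordinate is at most $\frac12-\frac{Y_K(\omega)}{8\sqrt K}$.

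\emph{The population.} Fix any outcome of the interaction and draw a new point $\omega$ from $\nu$ conditioned on $B_i$. Then $Y_t(\omega)$ is a martingale whose increments have variance at most $1$. Chebyshev's inequality gives $\nu(A_t)\ge3p_i/4$. Since $Y_K$ has mean zero, $\nu(B_{i+1})=p_i/2$, as required.

\emph{The sample.} Consider query $t$ of the phase. Condition on the algorithm's coins, the earlier biases, and the previously used coordinates of the samples. Then $w_t/\nu(A_t)$ is a function of the signs $z_t$ of the samples in $A_t$, and Lemma~\ref{lem:fp} applies. Now remove the conditioning. Since $\nu[f_t]=\theta_t\nu(A_t)$, \eqref{eq:blind} shows that $|w_t/\nu(A_t)-\theta_t|\le4\alpha/p_i<\gamma$ with probability at least $1/2$. The expectation of $1-\theta_t^2$ restricted to such an event is at least $\int_{1/2}^1(1-\theta^2)\,d\theta=5/24$. Each query therefore increases the expected total score of the samples by at least $\frac5{24\gamma}-1\ge\frac1{6\gamma}$.

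Let $m_i$ be the expected number of samples in $B_i$. By the definition of $B_{i+1}$,
$$m_{i+1}\le\frac{m_i}2-\frac1{8\sqrt K}\cdot\frac K{6\gamma},\qquad\text{that is,}\qquad\frac{m_{i+1}}{p_{i+1}}\le\frac{m_i}{p_i}-\frac{\sqrt K}{144\alpha}.$$
We have $m_0/p_0=n$, $m_T\ge0$, and $K\ge k/(2T)$. Hence $n\alpha\ge T\sqrt K/144\ge\sqrt{kT}/204$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $p=\min\{1,k^{3/5}/n\}$ and $R=pn/\sqrt k=\min\{n/\sqrt k,k^{1/10}\}\ge1$. Let $T=1+\lfloor\log_4R\rfloor\le k$. Then $\kappa\le3R^{10}$, so $\ln\kappa\le15T$. When $\sd(\psi_j)\le\sqrt p$, the error threshold in the theorem is at most
$$\frac{\sqrt k+\sqrt{15kT}}{2000\,n}\le\alpha:=\frac{\sqrt{kT}}{400\,n}.$$
Moreover, $2^T\alpha/p=2^T\sqrt T/(400R)\le\sqrt T/(100\cdot2^T)<1/72$. If the theorem failed, Proposition~\ref{prop:halving} would give $n\alpha\ge\sqrt{kT}/204$, contradicting the definition of $\alpha$.
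\end{proof}

\subsection{The variance term}

\begin{prop}\label{prop:boost}
For $k\ge2$ and $0<\alpha\le1/80$, we have $n^*(k,\alpha)=\Omega(\ln^2k/\alpha^2)$.
\end{prop}
\begin{proof}
A single query already requires $\Omega(1/\alpha^2)$ samples, so we may assume that $k$ is large. Put
$$m=\lfloor\tfrac12\log_2k\rfloor,\qquad T=\lfloor\tfrac1{10}\log_2k\rfloor,\qquad d=\lfloor k^{1/3}\rfloor,\qquad\gamma=40\alpha.$$
We show that every algorithm with $n\le mT/(40\gamma^2)$ samples fails. Draw $b\in\{\pm1\}^{m\times d}$ uniformly and give it to the analyst. A sample $(i,z)$ from $\cP_b$ consists of a uniform \emph{cell} $i\in[m]$ and independent signs $z_1,\dots,z_d$ with means $\gamma b_{i1},\dots,\gamma b_{id}$.

\emph{The attack.} Each cell has a set of live coordinates, initially $A_{i,0}=[d]$. In round $t\in[T]$, the analyst forms $d$ tuples $(c_1,\dots,c_m)$ by letting each $c_i$ cycle through $A_{i,t-1}$, with $c_i=1$ if this set is empty. For each tuple and each $s\in\{\pm1\}^m$, it asks $\psi(i,z)=(1+s_iz_{c_i})/2$. The total number of queries is $Td2^m\le k$.

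The round's \emph{guess} $y$ is the lexicographically first sign matrix such that all answers in the round are within $\alpha$ of the means under $\cP_y$. If no such matrix exists, $y$ is a fixed default. A live coordinate stays live if $y_{ic}\ne b_{ic}$. Otherwise it stays live with probability $1/2$, independently of the rest. This defines $A_{i,t}$. Let $\eta_{i,t}$ be the fraction of $A_{i,t-1}$ that is guessed wrongly, or $0$ if this set is empty.

\emph{Accurate answers give few wrong guesses.} Under $\cP_b$, the query above has mean $\frac12+\frac\gamma{2m}\sum_is_ib_{ic_i}$. Suppose that all answers are accurate. Taking $s_i=b_{ic_i}$ shows that $y$ and $b$ differ in at most $2\alpha m/\gamma=m/20$ entries of each tuple. Each live coordinate of cell $i$ occurs in at least $d/(2|A_{i,t-1}|)$ tuples. Summing over tuples and rounds gives
\begin{equation}\label{eq:few}
\sum_{i,t}\eta_{i,t}\le mT/10.
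\end{equation}
Given $b$ and the past, the expectation of $|A_{i,t}|$ is $|A_{i,t-1}|(1+\eta_{i,t})/2$. So $2^T|A_{i,T}|/\prod_t(1+\eta_{i,t})$ has mean $d$. By Markov's inequality, with probability at least $0.9$ every cell satisfies
\begin{equation}\label{eq:up}
|A_{i,T}|\le10md\cdot2^{-T}\exp\Big(\sum_t\eta_{i,t}\Big).
\end{equation}

\emph{Many coordinates stay live.} Condition on the cells of the samples, and let $n_i$ be the number of samples in cell $i$. Let $\cF_t$ be generated by the sample, the algorithm's coins, and the live sets up to time $t$. The guess in round $t+1$ is $\cF_t$-measurable. The likelihood of the sample and of the survival history is therefore a product of factors, each involving one entry of $b$. So the entries of $b$ are independent given $\cF_t$. Define
$$\rho_{ic,t}=2\sqrt{\Pr[b_{ic}=1\mid\cF_t]\Pr[b_{ic}=-1\mid\cF_t]}\in[0,1],\qquad W_{i,t}=2^{t/2}\sum_{c\in A_{i,t}}\rho_{ic,t}.$$
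Suppose that the next guess for a live coordinate is wrong with conditional probability $q$. The coordinate survives with probability $(1+q)/2$. If it does, $q$ becomes $2q/(1+q)$, which multiplies $\rho$ by $\sqrt2/(1+q)$. Hence $W_{i,t}$ is a martingale. Its $t$-th increment has variance at most $2^td$, because coordinates survive independently given $\cF_{t-1}$.

The initial values $\rho_{ic,0}$ are independent, with mean $(1-\gamma^2)^{n_i/2}\ge e^{-\gamma^2n_i}$. Thus $W_{i,T}$ has mean at least $de^{-\gamma^2n_i}$ and variance at most $2^{T+1}d$. At least half of the cells have $n_i\le2n/m$, and so $\gamma^2n_i\le T/20$. By Chebyshev's inequality, except with probability $8m4^T/d\le0.1$, all of these cells satisfy
\begin{equation}\label{eq:down}
|A_{i,T}|\ge2^{-T/2}W_{i,T}\ge\frac d2\cdot2^{-T/2}e^{-T/20}.
\end{equation}

With probability at least $0.8$, both \eqref{eq:up} and \eqref{eq:down} hold. At least half of the cells then satisfy
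$$\sum_t\eta_{i,t}\ge\left(\frac{\ln2}2-\frac1{20}\right)T-\ln(20m)\ge\frac T4.$$
This contradicts \eqref{eq:few}, so some answer is inaccurate. By averaging, the algorithm fails with probability at least $0.8$ for some fixed $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Theorem~\ref{thm:main} with $\beta=1/3$ gives error $O(\ln^2k/\sqrt n+\sqrt{\ln(2+x)}/x)$, where $x=n/\sqrt k$. This is at most $\alpha$ once $n$ is a large multiple of $\ln^4k/\alpha^2$ and $x$ is a large multiple of $\sqrt{\ln(1/\alpha)}/\alpha$. That proves the upper bound.

Proposition~\ref{prop:boost} gives the second term of the lower bound. For the first, let $T=\lfloor\log_2(1/(72\alpha))\rfloor\ge1$. If $T\le k$, apply Proposition~\ref{prop:halving} with $p=1$. If $T>k$, the first term is $O(1/\alpha^2)$ and is covered by the second.

Finally, if $k\ge\alpha^{-2}\ln^7(1/\alpha)$, then $\ln^4k/\alpha^2\lesssim\sqrt{k\ln(1/\alpha)}/\alpha$, so the two bounds agree up to a constant factor.
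\end{proof}

\end{document}
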